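\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\SOA}{SOA}
\DeclareMathOperator{\rk}{rank}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{The polynomial Gy\'arf\'as--Sumner conjecture \\ holds for stable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a graph with Littlestone dimension $d$, clique number $\omega$, and no induced copy of a tree $T$ of radius $r$ has chromatic number at most $(2^d|T|\omega)^{O(d^3r)}$. This proves the Gy\'arf\'as--Sumner conjecture, in its polynomial form and for every tree, for all stable classes of graphs. As far as we know, the stable case was open even without the requirement that the bound be polynomial. It follows that excluding an induced forest and an induced half graph gives a $\chi$-bounded class, which strengthens the classical theorem in which a forest and a biclique are excluded. We also obtain the polynomial conjecture for all graphs defined by a bounded system of polynomial equations over a field. Our main tool is \emph{irreducibility}, a notion that Ghazi, Golowich, Kumar and Manurangsi (STOC 2021) developed for differentially private learning.
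\end{abstract}

\section{Introduction}
A graph can have large chromatic number without containing a large clique, and a basic aim of structural graph theory is to find out which induced subgraphs such a graph must contain. A class of graphs is \emph{$\chi$-bounded} if there is a function $f$ with $\chi(G)\le f(\omega(G))$ for all $G$ in the class, where $\chi$ and $\omega$ are the chromatic number and the clique number. It is \emph{polynomially $\chi$-bounded} if $f$ can be taken to be a polynomial. A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$.

There are graphs of arbitrarily large girth and chromatic number~\cite{Erd59}, so the $H$-free graphs can be $\chi$-bounded only if $H$ is a forest. Gy\'arf\'as~\cite{Gya75} and Sumner~\cite{Sum81} conjectured the converse. The \emph{polynomial Gy\'arf\'as--Sumner conjecture} asserts that the $H$-free graphs are even polynomially $\chi$-bounded for every forest $H$ (see~\cite{SS20,SSS23}). Progress has come from restricting either the forest or the host graph. The classical result of the second kind, which goes back to R\"odl (see~\cite{KP94,SSS23}), handles every forest but requires the host graph to exclude a fixed biclique.

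\subsection{Results}
We prove both conjectures, for every forest, when the host graph is stable. The \emph{Littlestone dimension} $\Ldim(G)$ of a graph $G$ is the Littlestone dimension of its family of neighborhoods (Definition~\ref{def:ldim}). A class of graphs is \emph{stable}, or \emph{edge-stable}, if its members have bounded Littlestone dimension.

\begin{theorem}[Coloring stable graphs; informal version of Theorem~\ref{thm:main}]
\label{thm:informal}
Let $T$ be a tree of radius $r\ge1$ and let $d\ge 1$. Every $T$-free graph $G$ with $\Ldim(G)\le d$ satisfies
\[
\chi(G)\le \big(2^d\cdot|T|\cdot\omega(G)\big)^{O(d^3r)}.
\]
\end{theorem}

For fixed $d$ and $r$ the bound is polynomial in the size of the tree as well as in the clique number. Stability is more often defined by a forbidden pattern. A \emph{ladder of length $\ell$} consists of vertices $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ such that $a_i$ is adjacent to $b_j$ exactly when $i\le j$. Nothing is required of the pairs $a_ia_j$ and $b_ib_j$. A class is stable if and only if its ladders have bounded length (Theorem~\ref{thm:hodges}).

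\begin{corollary}
\label{cor:ladder}
For every forest $H$ and every $\ell$, the $H$-free graphs with no ladder of length $\ell$ are polynomially $\chi$-bounded.
\end{corollary}

The \emph{half graph} $\Gamma_\ell$ is the bipartite graph on $2\ell$ vertices $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with edges $a_ib_j$ for $i\le j$. If one does not ask for a polynomial bound, it is enough to exclude this single induced subgraph.

\begin{corollary}
\label{cor:half}
For every forest $H$ and every $\ell$, the graphs that are both $H$-free and $\Gamma_\ell$-free are $\chi$-bounded.
\end{corollary}

Since $\Gamma_{2s}$ contains an induced $K_{s,s}$, Corollary~\ref{cor:half} includes the $\chi$-boundedness of graphs that are $H$-free and $K_{s,s}$-free. It also shows that a family of counterexamples to the Gy\'arf\'as--Sumner conjecture would have to contain every half graph as an induced subgraph. We do not prove either conjecture for arbitrary host graphs.

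Stable graphs may be dense, and may contain arbitrarily large cliques and induced bicliques. Algebraic geometry supplies many examples.

\begin{corollary}[Algebraic graphs; informal version of Corollary~\ref{cor:alg}]
\label{cor:alg-informal}
The polynomial Gy\'arf\'as--Sumner conjecture holds for graphs whose adjacency is a Boolean combination of boundedly many polynomial equations of bounded degree in boundedly many variables. The bound does not depend on the field.
\end{corollary}

Corollary~\ref{cor:alg-informal} applies to intersection graphs of lines in $\mathbb R^3$ and to tangency graphs of circles in the plane. Neither class is $\chi$-bounded when no forest is excluded~\cite{Dav21,DKKSW22}.

\paragraph{Techniques: irreducible sets as virtual vertices}
If a graph has no large biclique, then a vertex of large degree has many neighbors with essentially unrelated neighborhoods, and an induced tree can be grown greedily. Bicliques obstruct this, because the candidate children of one vertex may all be adjacent to some other vertex of the tree. We need a way to name these obstructions so that each vertex meets few of them, and so that different vertices give the same obstruction \emph{exactly} the same name.

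Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21} faced a similar problem in private learning, where independent samples must lead to exactly the same hypothesis. They showed that the standard optimal algorithm (SOA) classifiers of \emph{irreducible} classes have the required rigidity. We apply their idea to the neighborhoods in a graph, and treat the SOA classifier of an irreducible set of vertices as a \emph{virtual vertex}. Each real vertex turns out to be adjacent to only polynomially many virtual vertices of the highest relevant dimension. So the incidences between real and virtual vertices are sparse, however dense the graph is. We use them either to grow the tree or to find a coloring that lowers the dimension within every color class.

\subsection{Related work}
\paragraph{Restricting the forest}
The Gy\'arf\'as--Sumner conjecture is known for trees of radius two~\cite{KP94}, certain trees of radius three~\cite{KZ04}, subdivided stars~\cite{Sco97}, and a few further families described in~\cite{SS20}. Polynomial bounds are known for fewer trees, among them double stars~\cite{SSS22} and the five-vertex path~\cite{Ngu25}. A polynomial bound does not follow formally from a qualitative one, since some hereditary $\chi$-bounded classes are not polynomially $\chi$-bounded~\cite{BDW24}. For arbitrary trees, Scott~\cite{Sco97} finds an induced subdivision, and Nguyen, Scott and Seymour~\cite{NSS24} find a copy in which all paths from the root are induced.

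\paragraph{Restricting the host graph}
These are the results closest to ours. Kierstead and Penrice~\cite{KP94} bounded the degeneracy of $T$-free graphs with no $K_{s,s}$ subgraph, and Scott, Seymour and Spirkl~\cite{SSS23} made the bound polynomial in $s$. Such graphs have no ladder of length $2s$. Our theorem therefore covers more classes, though it does not recover the polynomial dependence on $s$. Davies and Yuditsky~\cite{DY24} proved the polynomial conjecture for graphs of bounded boxicity, a condition incomparable with stability. Stable classes of bounded twin-width are linearly $\chi$-bounded~\cite{GPT22}. Stable graphs have the Erd\H{o}s--Hajnal property and satisfy a strong regularity lemma~\cite{MS14}, whose size is now known sharply in terms of the Littlestone dimension~\cite{CJ26}.

\paragraph{Irreducibility and Littlestone dimension}
The Littlestone dimension comes from online learning~\cite{Lit88} and is a form of Shelah's local $2$-rank~\cite{She78}. The tools in Section~\ref{sec:irred} are adapted from~\cite{GGKM21}. Our bound on the number of SOA classifiers repackages the analysis of their \texttt{ReduceTree} algorithm, and is close to Lyu's later treatment of it~\cite{Lyu25}. It is a finite counterpart of the fact that a stable formula has finitely many types of maximal rank in a given set. Model-theoretic ranks also appear in recent work of Moran and Yan on private learning~\cite{MY26}. Representing a classifier as a short majority vote goes back to Moran and Yehudayoff~\cite{MY16}, and majority votes are studied as ``virtual elements'' of a stable graph in~\cite{MMM25}. The new part of this paper is the argument of Section~\ref{sec:coloring}.

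\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and states the standard results we use, and Section~\ref{sec:overview} sketches the proof. Section~\ref{sec:irred} develops irreducibility for sets of vertices. Theorem~\ref{thm:informal} is proved in Section~\ref{sec:coloring} and its corollaries in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}
Graphs are finite, simple and nonempty. We write $|T|$ for the number of vertices of $T$.

\subsection{Graphs and colorings}
Let $G=(V,E)$ be a graph. The neighborhood of $a\in V$ is $N(a)$, and $f_a:V\to\{0,1\}$ is its indicator function. Thus $f_a(x)=f_x(a)$ and $f_a(a)=0$. For $p:V\to\{0,1\}$ and $Z\subseteq V$, we say that $a$ \emph{agrees with $p$ on $Z$} if $f_a(z)=p(z)$ for all $z\in Z$. For $S\subseteq V$, $x\in V$ and $b\in\{0,1\}$, put
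\[
S[p,Z]:=\{a\in S: a\text{ agrees with }p\text{ on }Z\},\qquad S|_{(x,b)}:=\{a\in S:f_a(x)=b\}.
\]
The \emph{height} of a rooted tree is the largest distance from its root to a vertex. The \emph{radius} of a tree is the smallest height over all choices of the root.

\begin{lemma}
\label{lem:digraph}
A finite loopless digraph with out-degrees at most $\Delta$ can be colored with $2\Delta+1$ colors so that the ends of each arc get different colors.
\end{lemma}
\begin{proof}
Any $s$ vertices span at most $\Delta s$ arcs, so one of them has at most $2\Delta$ neighbors among the others. Hence the vertices can be colored greedily in a suitable order.
\end{proof}

\subsection{Littlestone dimension}
\begin{defn}[Littlestone dimension]
\label{def:ldim}
For $S\subseteq V$, the integer $\Ldim(S)$ is defined recursively. We set $\Ldim(\emptyset)=-1$, and $\Ldim(S)\ge0$ if $S$ is nonempty. For $j\ge0$, we have $\Ldim(S)\ge j+1$ if and only if there is $x\in V$ with $\Ldim(S|_{(x,0)})\ge j$ and $\Ldim(S|_{(x,1)})\ge j$. Finally, $\Ldim(G):=\Ldim(V)$.
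\end{defn}

This is the usual Littlestone dimension of the class $\{f_a:a\in S\}$. The domain is always the whole of $V$, even when we work inside a subset. The dimension is monotone in $S$. By definition, for nonempty $S$ and any $x\in V$,
\begin{equation}
\label{eq:split}
\min\big\{\Ldim(S|_{(x,0)}),\ \Ldim(S|_{(x,1)})\big\}<\Ldim(S).
\end{equation}
The next result is needed only for the corollaries.

\begin{theorem}[Shelah, Hodges; see {\cite[Theorem 3]{ALMM19}}]
\label{thm:hodges}
If $\Ldim(G)\ge d\ge 1$, then $G$ has a ladder of length $\lfloor\log_2d\rfloor$. If $G$ has a ladder of length $\ell$, then $\Ldim(G)\ge\lfloor\log_2\ell\rfloor$.
\end{theorem}

\subsection{VC dimension and sampling}
The \emph{VC dimension} of a family $\MA$ of subsets of $V$ is the largest size of a set $U$ such that every subset of $U$ has the form $A\cap U$ with $A\in\MA$. It is immediate from Definition~\ref{def:ldim} that $\{N(a):a\in V\}$ has VC dimension at most $\Ldim(G)$. Replacing every member of a family by its symmetric difference with one fixed set does not change the VC dimension.

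\begin{theorem}[\cite{Sau72,VC71}; see also \cite{LLS01}]
\label{thm:vc}
There is an integer $C_0\ge1$ with the following property. Let $\MA$ be a family of subsets of a finite set $V$, with VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] For every $U\subseteq V$ there are at most $(|U|+1)^d$ sets of the form $A\cap U$ with $A\in\MA$.
\item[(b)] Let $t=C_0d$. For every probability distribution $\mu$ on $V$ there are $x_1,\dots,x_t$ in the support of $\mu$, not necessarily distinct, such that $\big|\mu(A)-\frac1t|\{i:x_i\in A\}|\big|\le\frac1{10}$ for all $A\in\MA$.
\end{enumerate}
\end{theorem}

\section{Proof overview}
\label{sec:overview}
In this section we treat $d$ and $T$ as constants, and ``few'' means polynomially many in $\omega$. We assign to each set of vertices a \emph{rank} between $-1$ and $d$, where only the empty set has rank $-1$. Suppose that all neighborhoods inside a set $Y$ have rank at most $\rho$. Our goal is to split $Y$ into few parts, inside each of which all neighborhoods have rank at most $\rho-1$. After $d+1$ such rounds the parts are independent sets. A round has two parts.

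\paragraph{Part 1: Virtual vertices}
An irreducible set $H$ comes with a function $p=\SOA_H:V\to\{0,1\}$, which describes the neighborhood of a typical member of $H$. For every small set $Z$, some member of $H$ agrees with $p$ on $Z$. The rank of a set is the largest dimension of a sufficiently irreducible subset. Our virtual vertices are the functions $p$ that come from such subsets of $Y$ of dimension exactly $\rho$, and the \emph{list} of a vertex $x$ consists of those with $p(x)=1$.

Two examples may help. In a graph of large girth and large minimum degree, $N(x)$ is irreducible, and the function it defines is the indicator of $\{x\}$. In the shift graph, the vertices are pairs $(i,j)$ with $i<j$, and $(i,j)$ is adjacent to $(j,l)$. A large set of pairs $(j,l)$ with a common $j$ is irreducible, and it defines the indicator of the set of all pairs $(i,j)$. In this case one virtual vertex names a whole biclique.

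We need two facts. Every list has few members (Lemma~\ref{lem:list}), and every virtual vertex is a majority vote of $O(d)$ real neighborhoods (Lemma~\ref{lem:majority}).

\paragraph{Part 2: A tree or a coloring}
We grow the tree depth first. Each vertex $y$ of the tree receives a virtual vertex $q$ from its list, and the children of $y$ are chosen to agree with $q$ on everything built so far. To keep the tree induced, $q$ must vanish on the earlier vertices and on the proper descendants of $y$. The second condition can always be arranged, using the majority vote and a maximal clique in $q^{-1}(1)$.

So the construction can fail in only one way. There is a virtual vertex $p$ and a small set $Z$ such that, whenever $y$ agrees with $p$ on $Z$, every usable member of the list of $y$ already lies in the list of some vertex of $Z$. This confines the usable part of the list of $y$ to a small set determined by $p$. By the bound on the VC dimension, only few subsets of that set occur. We obtain a digraph of small out-degree whose nodes are lists, and a proper coloring of it separates each vertex from its typical neighbors of rank $\rho$. Which virtual vertices are usable depends on the height that remains to be built, so we use one digraph for each height.

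\section{Irreducible sets of vertices}
\label{sec:irred}
Fix a graph $G=(V,E)$ with $\Ldim(G)\le d$, where $d\ge1$. We adapt the tools of~\cite{GGKM21} and include all proofs. Irreducibility is defined there through decision trees, and we use an equivalent form.

\begin{defn}[SOA classifier and irreducibility]
For nonempty $S\subseteq V$, define $\SOA_S:V\to\{0,1\}$ by
\[
\SOA_S(x)=1\quad\Longleftrightarrow\quad\Ldim(S|_{(x,1)})\ge\Ldim(S|_{(x,0)}).
\]
For an integer $e\ge1$, the nonempty set $S$ is \emph{$e$-irreducible} if $\Ldim(S[\SOA_S,Z])=\Ldim(S)$ for every $Z\subseteq V$ with $|Z|\le e$.
\end{defn}

In particular, if $S$ is $e$-irreducible and $|Z|\le e$, then some vertex of $S$ agrees with $\SOA_S$ on $Z$. By \eqref{eq:split}, every nonempty $S$ satisfies
\begin{equation}
\label{eq:soa}
\Ldim(S|_{(x,b)})<\Ldim(S)\qquad\text{whenever }b\ne\SOA_S(x).
\end{equation}
The following lemma says that the SOA classifier of an irreducible set survives both enlargement and restriction. Part (a) is \cite[Lemma 4.3]{GGKM21}.

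\begin{lemma}
\label{lem:stable}
Let $H$ be $e$-irreducible and let $p=\SOA_H$.
\begin{enumerate}
\item[(a)] If $H\subseteq S$ and $\Ldim(S)=\Ldim(H)$, then $\SOA_S=p$.
\item[(b)] If $|Z|<e$, then $H[p,Z]$ has the same dimension and the same SOA classifier as $H$, and it is $(e-|Z|)$-irreducible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $x$ we have $\Ldim(S|_{(x,p(x))})\ge\Ldim(H|_{(x,p(x))})=\Ldim(S)$. By \eqref{eq:soa}, $p(x)=\SOA_S(x)$.

(b) Let $H'=H[p,Z]$. If $|Z'|\le e-|Z|$, then $H'[p,Z']=H[p,Z\cup Z']$ has dimension $\Ldim(H)$. Taking $Z'=\emptyset$ gives $\Ldim(H')=\Ldim(H)$. Taking $Z'=\{x\}$ and using \eqref{eq:soa} gives $\SOA_{H'}(x)=p(x)$. The case of general $Z'$ now gives irreducibility.
\end{proof}

Let $t:=C_0d$, and fix an integer $k\ge\max\{2,t\}$, to be chosen in Section~\ref{sec:coloring}. Put
\[
K:=2^dk,\qquad k_j:=2^{d-j}k\quad(0\le j\le d).
\]
As in~\cite{GGKM21}, the required order of irreducibility doubles each time the dimension drops.

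\begin{defn}[Cells and rank]
For $0\le j\le d$, a \emph{$j$-cell} is a $k_j$-irreducible set of Littlestone dimension $j$. For $S\subseteq V$, let $\rk(S)$ be the largest $j$ such that $S$ contains a $j$-cell, or $-1$ if $S$ contains no cell.
\end{defn}

Rank is monotone and is at most $d$. Every singleton is a $0$-cell, so $\rk(S)=-1$ only for $S=\emptyset$.

\begin{lemma}[Few classifiers of top rank]
\label{lem:list}
Let $0\le\rho\le d$ and $\rk(S)\le\rho$. As $H$ ranges over the $(k_\rho-1)$-irreducible subsets of $S$ of dimension $\rho$, at most $K^d$ different functions $\SOA_H$ arise.
\end{lemma}
\begin{proof}
For $\rho\le j\le d$ let $e_j:=1+\sum_{i=\rho+1}^jk_i$. For $S'\subseteq S$, let $\Sigma_j(S')$ be the set of functions $\SOA_H$ such that $H\subseteq S'$ is $e_j$-irreducible and has dimension $\rho$. We show by induction on $j$ that
\begin{equation}
\label{eq:count}
|\Sigma_j(S')|\le K^{j-\rho}\qquad\text{for all }S'\subseteq S\text{ with }\Ldim(S')\le j.
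\end{equation}
Since $e_d=k_\rho-k+1\le k_\rho-1$, the lemma follows from the case $j=d$ and $S'=S$.

If $j=\rho$, then every member of $\Sigma_\rho(S')$ equals $\SOA_{S'}$, by Lemma~\ref{lem:stable}(a). Now let $j>\rho$. If $\Ldim(S')<j$, we are done by induction, because $\Sigma_j(S')\subseteq\Sigma_{j-1}(S')$. So assume $\Ldim(S')=j$, and let $s=\SOA_{S'}$. As $\rk(S)<j$, the set $S'$ is not a $j$-cell. Hence there is $Z$ with $|Z|\le k_j$ and $\Ldim(S'[s,Z])<j$. Together with \eqref{eq:soa}, this shows that each of the sets
\begin{equation}
\label{eq:pieces}
S'[s,Z]\qquad\text{and}\qquad S'|_{(z,1-s(z))}\quad(z\in Z)
\end{equation}
has dimension at most $j-1$. There are at most $k_j+1\le K$ of them.

Let $p=\SOA_H$, where $H\subseteq S'$ is $e_j$-irreducible of dimension $\rho$. By Lemma~\ref{lem:stable}(b), the set $H[p,Z]$ is $e_{j-1}$-irreducible, has dimension $\rho$, and has SOA classifier $p$. If $p$ and $s$ are equal on $Z$, then $H[p,Z]\subseteq S'[s,Z]$. Otherwise $H[p,Z]\subseteq S'|_{(z,1-s(z))}$ for some $z\in Z$. In both cases $p\in\Sigma_{j-1}(S'')$ for one of the sets $S''$ in \eqref{eq:pieces}. The induction hypothesis now gives \eqref{eq:count}.
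\end{proof}

The next lemma follows the minimax argument of \cite[Lemmas 6.1 and 6.2]{GGKM21} and \cite{MY16}. For a general class the length of the vote depends on the dual VC dimension. Here adjacency is symmetric, so $O(d)$ voters suffice.

\begin{lemma}[Majority votes]
\label{lem:majority}
Let $H$ be a cell and $p=\SOA_H$. There is $M\subseteq H$ with $|M|\le t$ such that, for $x\in V$, the value $p(x)$ is determined by $N(x)\cap M$, and $p(x)=0$ if $N(x)\cap M=\emptyset$.
\end{lemma}
\begin{proof}
Let $\nu$ be a distribution on $V$. The sets $\{x:f_a(x)\ne p(x)\}$, for $a\in H$, form a family of VC dimension at most $d$. Let $x_1,\dots,x_t$ be given by Theorem~\ref{thm:vc}(b) for this family and $\nu$. Since $H$ is $t$-irreducible, some $a\in H$ agrees with $p$ on $\{x_1,\dots,x_t\}$. For this $a$ we have $\Pr_{x\sim\nu}[f_a(x)\ne p(x)]\le1/10$.

As $\nu$ was arbitrary, von Neumann's minimax theorem gives a distribution $\mu$ on $H$ with $\Pr_{a\sim\mu}[f_a(x)\ne p(x)]\le1/10$ for every $x\in V$. By symmetry of adjacency, this says that $|\mu(N(x))-p(x)|\le1/10$. Apply Theorem~\ref{thm:vc}(b) to $\mu$ and the family of all neighborhoods. We get $a_1,\dots,a_t\in H$ such that
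\[
\Big|\tfrac1t\,|\{i:a_i\in N(x)\}|-p(x)\Big|\le\tfrac15\qquad\text{for all }x\in V.
\]
The set $M=\{a_1,\dots,a_t\}$ has both properties.
\end{proof}

\section{Coloring stable graphs with no induced tree}
\label{sec:coloring}
We keep the notation of Section~\ref{sec:irred}. Let $T$ be a tree of radius $r$, assume that $G$ is $T$-free, and write $\omega=\omega(G)$. We choose
\begin{equation}
\label{eq:params}
m:=|T|+(r+1)(t+\omega),\qquad k:=m+\omega.
\end{equation}
Say that $Y\subseteq V$ has \emph{local rank at most $\rho$} if $\rk(N(x)\cap Y)\le\rho$ for all $x\in Y$. In Sections~\ref{sec:virtual}--\ref{sec:round} we fix an integer $\rho$ with $0\le\rho\le d$ and a set $Y$ of local rank at most $\rho$.

\subsection{Building block: virtual vertices}
\label{sec:virtual}
The set of \emph{virtual vertices} of $Y$, and the \emph{list} of a vertex $x\in Y$, are
\[
\MP:=\{\SOA_H: H\subseteq Y\text{ is a $\rho$-cell}\},\qquad\Lambda(x):=\{p\in\MP:p(x)=1\}.
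\]
The elements of $\MP$ are functions, so different cells may give the same virtual vertex.

\begin{lemma}
\label{lem:virtual}
There are sets $M_p,Q_p\subseteq Y$, for $p\in\MP$, with $|M_p|\le t$ and $|Q_p|\le\omega$, such that the following hold for all $x\in Y$ and $p\in\MP$.
\begin{enumerate}
\item[(a)] $|\Lambda(x)|\le K^d$.
\item[(b)] The value $p(x)$ is determined by $N(x)\cap M_p$, and it is $0$ if this set is empty.
\item[(c)] If $x$ agrees with $p$ on $Q_p$, then $p(x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q\in\Lambda(x)$, say $q=\SOA_H$ for a $\rho$-cell $H\subseteq Y$. Then $H[q,\{x\}]=H\cap N(x)$ is a subset of $N(x)\cap Y$. By Lemma~\ref{lem:stable}(b), it is $(k_\rho-1)$-irreducible, has dimension $\rho$, and has SOA classifier $q$. Now apply Lemma~\ref{lem:list} with $S=N(x)\cap Y$.

(b) Take $M_p$ from Lemma~\ref{lem:majority}, applied to any $\rho$-cell in $Y$ with SOA classifier $p$.

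(c) Let $Q_p$ be an inclusion-maximal clique, possibly empty, in $\{y\in Y:p(y)=1\}$. If $x$ agrees with $p$ on $Q_p$, then $x$ is adjacent to every vertex of $Q_p$, and so $x\notin Q_p$. If $p(x)$ were $1$, the clique $Q_p\cup\{x\}$ would contradict maximality.
\end{proof}

\subsection{Building block: growing an induced tree}
\label{sec:tree}
We sort the virtual vertices according to how many generations can be grown from them.

\begin{defn}[Levels]
\label{def:levels}
Let $\MP_0:=\MP$. For $h\ge0$, let $\MP_{h+1}$ be the set of $p\in\MP$ with the following property. For every $Z\subseteq Y$ with $|Z|\le m$, there are $y\in Y$ and $q\in\MP_h$ such that
\begin{equation}
\label{eq:extend}
y\text{ agrees with }p\text{ on }Z,\qquad q(y)=1,\qquad q(z)=0\text{ for all }z\in Z.
\end{equation}
\end{defn}

By induction, $\MP_0\supseteq\MP_1\supseteq\MP_2\supseteq\cdots$.

\begin{lemma}
\label{lem:grow}
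Let $h\ge1$ and $p\in\MP_h$. Let $F$ be a rooted tree of height at most $h-1$, and let $Z\subseteq Y$ satisfy
\begin{equation}
\label{eq:budget}
|Z|+|F|+h(t+\omega)\le m.
\end{equation}
Then $Y\setminus Z$ contains an induced copy of $F$ whose root agrees with $p$ on $Z$ and whose other vertices have no neighbor in $Z$.
\end{lemma}
\begin{proof}
We use induction on $h$. Since $p\in\MP_h$ and $|Z|\le m$, there are $y\in Y$ and $q\in\MP_{h-1}$ satisfying \eqref{eq:extend}. We have $y\notin Z$, because $q(y)=1$ and $q$ vanishes on $Z$. We use $y$ as the root. This completes the proof if $|F|=1$, and in particular if $h=1$.

Otherwise $h\ge2$. Let $F_1,\dots,F_s$ be the subtrees rooted at the children of the root of $F$. Each has height at most $h-2$. We find copies of them in order, and denote the vertex set and the root of the $i$th copy by $W_i$ and $y_i$. Given $W_1,\dots,W_{i-1}$, put
\[
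Z_i:=Z\cup\{y\}\cup M_q\cup Q_q\cup W_1\cup\dots\cup W_{i-1}\subseteq Y.
\]
Since $1+|F_1|+\dots+|F_i|\le|F|$, inequality \eqref{eq:budget} gives $|Z_i|+|F_i|+(h-1)(t+\omega)\le m$. So the induction hypothesis applies to $q$, $F_i$ and $Z_i$. It gives an induced copy of $F_i$ on a set $W_i\subseteq Y\setminus Z_i$ such that
\begin{enumerate}
\item[(i)] its root $y_i$ agrees with $q$ on $Z_i$, and
\item[(ii)] the vertices of $W_i\setminus\{y_i\}$ have no neighbor in $Z_i$.
\end{enumerate}

The function $q$ vanishes on each $W_i$. Indeed, $q(y_i)=0$ by (i) and Lemma~\ref{lem:virtual}(c), as $Q_q\subseteq Z_i$. On the other vertices of $W_i$ it vanishes by (ii) and Lemma~\ref{lem:virtual}(b), as $M_q\subseteq Z_i$.

Consequently $y$ is the only vertex of $Z\cup\{y\}\cup W_1\cup\dots\cup W_{i-1}$ at which $q$ equals $1$. By (i) and (ii), there is exactly one edge between this set and $W_i$, namely $yy_i$. The sets $Z,\{y\},W_1,\dots,W_s$ are pairwise disjoint. Hence $\{y\}\cup W_1\cup\dots\cup W_s$ induces a copy of $F$ with the required properties.
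\end{proof}

\begin{corollary}
\label{cor:empty}
$\MP_{r+1}=\emptyset$.
\end{corollary}
\begin{proof}
Root $T$ so that it has height $r$. By \eqref{eq:params}, condition \eqref{eq:budget} holds with $h=r+1$, $F=T$ and $Z=\emptyset$. So an element of $\MP_{r+1}$ would yield an induced copy of $T$ in $G$.
\end{proof}

\subsection{Building block: lowering the local rank}
\label{sec:round}
\begin{proposition}
\label{prop:round}
The set $Y$ can be partitioned into at most $K^{5d^2(r+1)}$ sets of local rank at most $\rho-1$.
\end{proposition}
\begin{proof}
By Corollary~\ref{cor:empty}, each $p\in\MP$ lies in $\MP_{h}\setminus\MP_{h+1}$ for a unique $h=h(p)\in\{0,\dots,r\}$. Choose a set $Z_p\subseteq Y$ with $|Z_p|\le m$ that witnesses $p\notin\MP_{h(p)+1}$ in Definition~\ref{def:levels}, and let
\[
R_p:=\bigcup_{z\in Z_p}\Lambda(z).
\]
By Lemma~\ref{lem:virtual}(a), $|R_p|\le mK^d$. For $x\in Y$ and $0\le h\le r$, write $\Lambda_h(x):=\Lambda(x)\cap\MP_h$. If $y\in Y$ agrees with $p$ on $Z_p$, then by the choice of $Z_p$ no $q\in\MP_{h(p)}$ with $q(y)=1$ vanishes on all of $Z_p$. In other words,
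\begin{equation}
\label{eq:trapped}
y\in Y\text{ agrees with }p\text{ on }Z_p\quad\Longrightarrow\quad\Lambda_{h(p)}(y)\subseteq R_p.
\end{equation}

\emph{The coloring.} For $0\le h\le r$, define a digraph $D_h$ whose nodes are the distinct sets $\Lambda_h(x)$ with $x\in Y$. There is an arc from $A$ to $B$ if $A\ne B$ and $B\subseteq R_p$ for some $p\in A$.

To bound the out-degrees, fix $p\in\MP$ and let $U_p:=\bigcup_{q\in R_p}M_q$. Since $t,m\le k\le K/2$, we have $|U_p|+1\le tmK^d+1\le K^{d+2}$. If a node $B=\Lambda_h(y)$ is contained in $R_p$, then
\[
B=\{q\in R_p\cap\MP_h:q(y)=1\}.
\]
By Lemma~\ref{lem:virtual}(b), this set is determined by $N(y)\cap U_p$. So by Theorem~\ref{thm:vc}(a), at most $K^{d(d+2)}$ nodes of $D_h$ are contained in $R_p$. Each node $A$ has at most $K^d$ elements, so its out-degree is at most $K^{d^2+3d}\le K^{4d^2}$.

As $K\ge4$, Lemma~\ref{lem:digraph} gives a proper coloring $c_h$ of $D_h$ with at most $2K^{4d^2}+1\le K^{5d^2}$ colors. Give each $x\in Y$ the color
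\[
c(x):=\big(c_0(\Lambda_0(x)),\dots,c_r(\Lambda_r(x))\big).
\]
This uses at most $K^{5d^2(r+1)}$ colors.

\emph{The rank drops.} Let $Y'$ be a color class, and suppose that $\rk(N(x)\cap Y')\ge\rho$ for some $x\in Y'$. This rank is exactly $\rho$, because $Y$ has local rank at most $\rho$. So there is a $\rho$-cell $H\subseteq N(x)\cap Y'$. Let $p=\SOA_H\in\MP$ and $h=h(p)$. Since $H|_{(x,0)}$ is empty, $p(x)=1$. Thus $p\in\Lambda_h(x)$.

The cell $H$ is $k$-irreducible and $|Z_p\cup Q_p|\le m+\omega=k$. Hence some $y\in H$ agrees with $p$ on $Z_p\cup Q_p$. By \eqref{eq:trapped}, $\Lambda_h(y)\subseteq R_p$. By Lemma~\ref{lem:virtual}(c), $p\notin\Lambda_h(y)$, so $\Lambda_h(y)\ne\Lambda_h(x)$. Therefore $D_h$ has an arc from $\Lambda_h(x)$ to $\Lambda_h(y)$, and $c(x)\ne c(y)$. This is a contradiction, since $x$ and $y$ both lie in $Y'$.
\end{proof}

\subsection{Overall coloring}
\begin{theorem}
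\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge1$ be an integer, let $T$ be a tree of radius $r$, and let $G$ be a $T$-free graph with $\Ldim(G)\le d$. Then
\[
\chi(G)\le\big(C\cdot4^d\cdot|T|\cdot\omega(G)\big)^{10d^3(r+1)}.
\]
\end{theorem}
\begin{proof}
The set $V$ has local rank at most $d$. For $\rho=d,d-1,\dots,0$ in turn, apply Proposition~\ref{prop:round} to every part of the current partition. The graph $G$ and the parameter $k$ stay fixed, so the notion of rank is the same in all rounds. We end with at most
\[
K^{5d^2(r+1)(d+1)}\le K^{10d^3(r+1)}
\]
parts, each of local rank at most $-1$. Only the empty set has rank $-1$, so each part is an independent set.

It remains to bound $K$. Since $r+1\le|T|$, we get from \eqref{eq:params} that $k\le|T|+|T|(t+\omega)+\omega\le4t|T|\omega$. Thus $K=2^dk\le4C_0d\,2^d|T|\omega\le4C_0\cdot4^d|T|\omega$, and we may take $C=4C_0$.
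\end{proof}

\section{Applications}
\label{sec:applications}
\subsection{Ladders and half graphs}
Every forest $H$ is an induced subgraph of a tree $T_H$, obtained by adding a vertex with one neighbor in each component. Every $H$-free graph is $T_H$-free.

\begin{proof}[Proof of Corollary~\ref{cor:ladder}]
By Theorem~\ref{thm:hodges}, a graph with no ladder of length $\ell$ has Littlestone dimension less than $2^\ell$. Apply Theorem~\ref{thm:main} with $T=T_H$.
\end{proof}

In a ladder, the $a_i$ have different neighborhoods and so are distinct, and the same holds for the $b_j$. It can happen that $a_j=b_i$ for some $i<j$, but each index takes part in at most two such coincidences. So by keeping at least a third of the indices we can pass to a ladder in which all vertices are distinct.

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Let $G$ be $H$-free and $\Gamma_\ell$-free, with clique number $\omega$, and consider a ladder in $G$ with distinct vertices. Color each pair of indices $i<j$ with one of four colors, recording whether $a_ia_j$ is an edge and whether $b_ib_j$ is an edge. On a monochromatic set of $\max\{\ell,\omega+1\}$ indices, neither the $a_i$ nor the $b_i$ can form a clique. So both form independent sets, and $G$ contains an induced $\Gamma_\ell$, which is impossible.

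By Ramsey's theorem, the length of a ladder in $G$ is therefore bounded in terms of $\ell$ and $\omega$. By Theorem~\ref{thm:hodges}, so is $\Ldim(G)$. Theorem~\ref{thm:main} now bounds $\chi(G)$ in terms of $H$, $\ell$ and $\omega$.
\end{proof}

\subsection{Algebraic graphs}
Call a graph \emph{$(n,s,D)$-algebraic} if, for some field $\mathbb F$, its vertex set is a subset of $\mathbb F^n$ and the following holds. There are polynomials $g_1,\dots,g_s$ over $\mathbb F$, in $2n$ variables and of degree at most $D$, such that the adjacency of distinct vertices $u,v$ depends only on the set $\{e:g_e(u,v)=0\}$.

\begin{corollary}[Formal version of Corollary~\ref{cor:alg-informal}]
\label{cor:alg}
For every forest $H$ and all $n,s,D$, the $H$-free $(n,s,D)$-algebraic graphs are polynomially $\chi$-bounded.
\end{corollary}
\begin{proof}
It is well known that these graphs are stable, and we recall the argument. Let $B=\binom{n+D}{D}$. Expanding in the monomials of $u$ shows that every matrix of the form $(g_e(u_i,v_j))_{i,j}$ has rank at most $B$.

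Suppose that there is a ladder whose length is sufficiently large in terms of $s$ and $B$. By Ramsey's theorem there is a ladder of length $2B+2$, with distinct vertices, in which the sets $\{e:g_e(a_i,b_j)=0\}$ and $\{e:g_e(a_j,b_i)=0\}$ do not depend on the pair $i<j$. These two sets differ, since $a_ib_j$ is an edge and $a_jb_i$ is not. Choose $e$ in exactly one of them. Then one of the matrices
\[
\big(g_e(a_{2i-1},b_{2j})\big)_{i,j\le B+1},\qquad\big(g_e(a_{2i},b_{2j-1})\big)_{i,j\le B+1}
\]
is triangular with nonzero diagonal, and so has rank $B+1$. This contradiction bounds the length of a ladder in terms of $n,s,D$, and Corollary~\ref{cor:ladder} applies.
\end{proof}

\paragraph{Lower bounds}
Two features of Corollary~\ref{cor:ladder} cannot be improved. First, $H$ must be a forest as soon as $\ell\ge3$. A ladder of length $3$ contains the $4$-cycle $a_1b_2a_2b_3$. So if $H$ contains a cycle, the graphs of large girth and large chromatic number from~\cite{Erd59} are $H$-free, are triangle-free, and have no ladder of length $3$.

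Second, the polynomial cannot be replaced by a linear function. By~\cite{Erd59}, there are $c\in(0,1)$ and arbitrarily large $n$-vertex graphs $J$ of girth at least $5$ with independence number at most $n^{1-c}$. Let $G$ be the complement of $J$. It has no independent set of size $3$, so it is $K_{1,3}$-free and
\[
\chi(G)\ge n/2\ge\tfrac12\,\omega(G)^{1/(1-c)}.
\]
It also has no ladder of length $6$. In such a ladder, $a_5$ and $a_6$, together with two of $b_1,\dots,b_4$ that differ from both, would form a $4$-cycle in $J$.

\section{Conclusions}
\label{sec:conclusion}
We have proved the polynomial Gy\'arf\'as--Sumner conjecture for stable graphs, by using irreducible sets to find a sparse structure inside a possibly dense graph. The proof suggests the following questions.
\begin{enumerate}
\item \textbf{Bounded VC dimension.} Does Theorem~\ref{thm:main} have an analogue for graphs of bounded VC dimension? This would also generalize~\cite{DY24}. The majority votes and the count of traces use only the VC dimension. The difficulty is to replace the rank and the short lists of Lemma~\ref{lem:list}.
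\item \textbf{An exponent independent of the tree.} Is $\chi(G)\le C(T,d)\cdot\omega(G)^{c(d)}$ for all $T$-free graphs of Littlestone dimension $d$? The radius enters our exponent only because we take a product of $r+1$ colorings in Proposition~\ref{prop:round}.
\item \textbf{Induced half graphs.} Can the bound in Corollary~\ref{cor:half} be made polynomial? Under its hypothesis the Littlestone dimension may grow with $\omega$.
\item \textbf{Algorithms.} For fixed $T$ and $d$, can a coloring as in Theorem~\ref{thm:main} be found in polynomial time? Our definitions quantify over sets of size proportional to $\omega$, so the proof does not directly give such an algorithm.
\end{enumerate}

\end{document}
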